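# Minimax estimation of the target population average treatment effect under joint overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the target population average treatment effect from several studies that share a conditional average treatment effect and cover the target population only jointly. Outcome regressions are fitted within studies. Let $\epsilon_\mu,\epsilon_e,\epsilon_\zeta,\epsilon_\pi$ bound the $L_2$ errors of the fitted outcome means, propensity scores, study membership probabilities and target selection score. Suppose that outcomes are bounded, covariates are atomless, joint overlap and treatment positivity hold uniformly, and $\epsilon_\mu\ge n^{-1/2}$. We show that, for the least favourable fits, the minimax root mean squared error is of order
$$n^{-1/2}+\epsilon_\mu(\epsilon_e+\epsilon_\pi)+\epsilon_\zeta\min(\epsilon_\zeta,\epsilon_\pi).$$
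The last term contains no outcome error, so the usual doubly robust rate is unattainable. We also find the rate for given fits, under a nondegeneracy condition, and under quantile lower bounds on the membership probabilities. One estimator, based on a weighted median, attains all these rates without tuning and with constants free of the number of studies. Even at a fixed distribution, the product rate condition of Su, Rytgaard, Ravn and Eriksson guarantees no rate of convergence for any estimator. With an additional rate condition and consistent variance weights, a modified estimator attains their efficiency bound.

## 1 Introduction

Causally interpretable meta-analysis carries treatment effects from several source studies to a target population in which only covariates are recorded. The target population average treatment effect (TATE) is identified if the conditional average treatment effect (CATE) is transportable and the studies together cover the target population (Dahabreh et al., 2023). The latter condition, joint overlap, allows each study to miss much of the target. Su et al. (2024) derive the efficiency bound in this model and propose estimators built from study-specific outcome regressions. Their theorem 1(b) asserts asymptotic linearity when the outcome error multiplied by each other nuisance error is $o(n^{-1/2})$. We determine what any estimator can achieve from guarantees of this kind.

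The first question is which nuisance errors matter. A regression fitted in one study is accurate only where that study recruits. At each target covariate value, the analyst must therefore decide which studies to trust. The fitted membership probabilities can mislead this decision on a set of probability of order $\epsilon_\zeta^2$, and reweighting repairs the damage only as far as the target selection score is accurate on that set. We prove that this leaves an unavoidable error of order $\epsilon_\zeta\min(\epsilon_\zeta,\epsilon_\pi)$ for the least favourable fits, even when every outcome regression is exact within its own study. In contrast, the product $\epsilon_\mu\epsilon_\zeta$ is absent from the minimax rate.

The second question is how much overlap restores the product rate. We give the minimax rate under every quantile lower bound, up to $1/2$, on the membership probabilities of the studies in use. The conditions of Su et al. suffice for root-$n$ estimation exactly when this bound stays away from zero. Their theorem 1(b) thus needs an additional assumption, and changing the estimator cannot remove that need.

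Our framework is the structure-agnostic model of Balakrishnan et al. (2023), in which only the sizes of the nuisance errors are known. Jin and Syrgkanis (2024, 2025) prove optimality of first-order debiasing in this framework, with the doubly robust product rate for average treatment effects. Later work separates the approximation and stochastic errors of the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026) and studies admissibility (Liu et al., 2026). Zeng et al. (2023) give minimax bounds for transport from one source under smoothness. Guo et al. (2024) study doubly robust estimation under joint overlap with an outcome model common to all sites. To our knowledge, none of these results covers study-specific fits under joint overlap.

## 2 Study-specific fits under joint overlap

We observe $n$ independent copies of $O=\{(1-G)Y,(1-G)A,X,(1-G)D,G\}$. Here $G=1$ marks the target population, $D\in\{1,\dots,m\}$ with $m\ge2$ labels the source study, $A\in\{0,1\}$ is the treatment, and $Y\in[0,1]$ is the outcome. The covariates $X\in\mathbb R^p$ have an atomless marginal distribution $F$. For upper bounds, atoms can be removed by appending an independent uniform coordinate. Table 1 follows the notation of Su et al. (2024).

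*Table 1. Nuisance parameters.*

| Notation | Definition |
|---|---|
| $\alpha$ | $\mathrm{pr}(G=1)$ |
| $\pi(x)$ | $\mathrm{pr}(G=1\mid X=x)$ |
| $\zeta(d\mid x)$ | $\mathrm{pr}(D=d\mid X=x,G=0)$ |
| $e(a\mid x,d)$ | $\mathrm{pr}(A=a\mid X=x,D=d,G=0)$ |
| $\mu(a,x,d)$ | $E(Y\mid A=a,X=x,D=d,G=0)$ |

Fix $c\in(0,1/8]$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $c$. We write $\wedge$ for the minimum and $\mathbb P_n$ for the sample average.

**Assumption 1 (Model).**

(i) (Joint overlap) $\pi(x)\le1-c$ and $\alpha\ge c$.

(ii) (Positivity) $e(a\mid x,d)\ge c$ for $a=0,1$.

(iii) (Transportability) There is a function $\delta$ such that $\mu(1,x,d)-\mu(0,x,d)=\delta(x)$ whenever $\zeta(d\mid x)>0$.

The parameter is $\theta=E\{\delta(X)\mid G=1\}$. It equals the TATE under the causal assumptions of Su et al. (2024, lemma 1).

The analyst receives fits $\hat\eta=(\hat\mu,\hat e,\hat\zeta,\hat\pi)$. We require that $\hat e$ and $\hat\zeta$ be probability vectors, and that $\hat\mu\in[0,1]$, $\hat e\ge c$ and $\hat\pi\in[0,1-c]$. The fits are treated as nonrandom, which covers training on independent data by conditioning. Put
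$$\hat\delta_d(x)=\hat\mu(1,x,d)-\hat\mu(0,x,d),\qquad \hat\rho=\frac{\hat\pi}{1-\hat\pi},\qquad \hat U=\frac{2A-1}{\hat e(A\mid X,D)}\{Y-\hat\mu(A,X,D)\},$$
and define $U$ in the same way from $e$ and $\mu$. With $v(x)=\frac12\sum_d|\hat\zeta(d\mid x)-\zeta(d\mid x)|$, the errors are
$$r_\mu^2=E\{(1-G)\max_a(\hat\mu-\mu)^2(a,X,D)\},\qquad r_e^2=E\{(1-G)(\hat e-e)^2(1\mid X,D)\},$$
$$r_\zeta^2=E\{v^2(X)\},\qquad r_\pi^2=E\{(\hat\pi-\pi)^2(X)\}.$$
For fixed $m$, these are equivalent to the norms of Su et al. In particular, each outcome fit is judged on its own study.

For radii $\epsilon=(\epsilon_\mu,\epsilon_e,\epsilon_\zeta,\epsilon_\pi)\in[0,1]^4$, let $\mathcal P(\hat\eta,\epsilon)$ contain the distributions with covariate distribution $F$ that satisfy assumption 1 and whose errors are at most these radii. The minimax risk over a class $\mathcal Q$ is
$$R_n(\mathcal Q)=\inf_T\sup_{P\in\mathcal Q}\big[E_P\{T-\theta(P)\}^2\big]^{1/2},$$
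with $R_n(\emptyset)=0$. The estimator $T$ may use the fits, the radii and $F$.

With constant study weights, the following conditions imply the hypotheses of theorem 1(b) of Su et al. We impose them only where stated.

**Assumption 2 (Product rate conditions).** The distribution $P$ does not change with $n$, satisfies assumption 1, and has conditional outcome variances bounded away from zero. Moreover:

(i) $\hat\zeta(d\mid x)>0$ implies $\zeta(d\mid x)>0$;

(ii) all four errors tend to zero;

(iii) $r_\mu(r_e+r_\zeta+r_\pi)=o(n^{-1/2})$.

## 3 Minimax estimation

### 3.1 Failure of the product rate

With constant study weights, the estimator of Su et al. is
$$\tilde\theta=(\mathbb P_nG)^{-1}\,\mathbb P_n\Big\{G\sum_d\hat\zeta(d\mid X)\hat\delta_d(X)+(1-G)\hat\rho(X)\hat U\Big\}.$$
It can fail even when every fit converges at nearly the parametric rate.

**Proposition 1 (Counterexample).** *For $m=2$, there are a distribution and fits satisfying assumption 2, with $r_e=r_\pi=0$, $r_\mu\le n^{-1}$ and $r_\zeta=O(n^{-1/2}\log^2n)$, such that $n^{1/2}(\tilde\theta-\theta)\to\infty$ in probability.*

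The proof of their theorem bounds a target population integral of $|\hat\zeta-\zeta|\,|\hat\mu-\mu|$ by an integral restricted to study $d$. This step is valid if each $\zeta(d\mid\cdot)$ is bounded away from zero on its support, which does not follow from joint overlap. Their efficiency bound is unaffected.

### 3.2 Estimator and rate for given fits

A weighted mean lets an unreliable fit enter at first order. We use instead the weighted median
$$\hat\delta(x)=\min\Big\{z:\sum_{d:\hat\delta_d(x)\le z}\hat\zeta(d\mid x)\ge\tfrac12\Big\}.$$
With the usual augmented pseudo-outcome $\hat Z=\hat\delta_D(X)+\hat U$, define
$$\ell(O)=G\hat\delta(X)+(1-G)\hat\rho(X)\{\hat Z-\hat\delta(X)\}.$$
Let $\hat\theta$ be $\mathbb P_n\ell/\mathbb P_nG$ truncated to $[-1,1]$, or zero if $\mathbb P_nG=0$. It uses neither the radii nor $F$.

The rate depends on the disagreement $\Delta(x)=\max_d\hat\delta_d(x)-\min_d\hat\delta_d(x)$ through
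$$J(\hat\eta)=\sup\Big\{\int\Delta g\,\mathrm dF:\ 0\le g\le1,\ \int g^2\,\mathrm dF\le\epsilon_\pi^2,\ F(g>0)\le\epsilon_\zeta^2\Big\}.$$

**Theorem 1 (Rate for given fits).** *Let $m$, $n$, the fits and the radii be arbitrary.*

*(a) For every $P\in\mathcal P(\hat\eta,\epsilon)$,*
$$\{E_P(\hat\theta-\theta)^2\}^{1/2}\lesssim n^{-1/2}+\epsilon_\mu(\epsilon_e+\epsilon_\pi)+J(\hat\eta).$$

*(b) Suppose that $\mathcal P(\hat\eta,\epsilon/2)$ contains a distribution with a binary outcome whose $\pi$, $e$ and $\mu$ take values in $[2c,1-2c]$. Then*
$$R_n\{\mathcal P(\hat\eta,\epsilon)\}\gtrsim(n^{-1/2}\wedge\epsilon_\mu)+\epsilon_\mu(\epsilon_e+\epsilon_\pi)+J(\hat\eta).$$

The bounds match when $\epsilon_\mu\ge n^{-1/2}$. If $\epsilon_\zeta\le\epsilon_\pi$, then $J(\hat\eta)$ is the integral of $\Delta$ over the fraction $\epsilon_\zeta^2$ of the population in which the fits disagree most. Apart from the radii, it involves only the fits and the covariate distribution. In all cases, $J(\hat\eta)\le2\epsilon_\zeta(\epsilon_\zeta\wedge\epsilon_\pi)$.

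### 3.3 Overlap profiles

Define
$$\underline\zeta(x)=\min\{\zeta(d\mid x):\hat\zeta(d\mid x)>0\}.$$
Assumption 2(i) says that $\underline\zeta>0$. To quantify this, call a nondecreasing function $\omega:(0,1]\to[0,1/2]$ a *profile*. We say that the profile holds if the quantile function of $\underline\zeta(X)$ is at least $\omega$ almost everywhere. Let $\mathcal P_\omega(\hat\eta,\epsilon)$ be the corresponding subclass of $\mathcal P(\hat\eta,\epsilon)$. The profile $\omega=0$ imposes no restriction. Put
$$J_\omega=\sup\Big\{\int_0^{\epsilon_\zeta^2}f(b)g(b)\,\mathrm db:\ 0\le f,g\le1,\ \int_0^1\omega f^2\le\epsilon_\mu^2,\ \int_0^1g^2\le\epsilon_\pi^2\Big\}.$$

**Theorem 2 (Rate for a given profile).** *For all $m$, $n$, radii and profiles,*
$$(n^{-1/2}\wedge\epsilon_\mu)+\epsilon_\mu(\epsilon_e+\epsilon_\pi)+J_\omega\ \lesssim\ \sup_{\hat\eta}R_n\{\mathcal P_\omega(\hat\eta,\epsilon)\}\ \lesssim\ n^{-1/2}+\epsilon_\mu(\epsilon_e+\epsilon_\pi)+J_\omega.$$
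*The estimator $\hat\theta$ attains the upper bound.*

**Corollary 1 (Explicit rates).**

*(i) If $\omega=0$, then $J_\omega=\epsilon_\zeta(\epsilon_\zeta\wedge\epsilon_\pi)$.*

*(ii) If $\omega\ge\omega_0>0$, then $J_\omega\le\omega_0^{-1/2}\epsilon_\mu\epsilon_\pi$.*

*(iii) Let $\omega(b)=b^{1/\kappa}/2$ with $\kappa>0$, and suppose that $\epsilon_\zeta\le\epsilon_\pi$ and $\epsilon_\mu>0$. If $\epsilon_\zeta\le\epsilon_\mu^{\kappa/(1+\kappa)}$, then $J_\omega=\epsilon_\zeta^2$. Otherwise, with constants depending on $\kappa$,*
$$J_\omega\asymp\begin{cases}\epsilon_\mu^{2\kappa/(1+\kappa)},&\kappa<1,\\ \epsilon_\mu\{1+\log(\epsilon_\zeta^2/\epsilon_\mu)\}^{1/2},&\kappa=1,\\ \epsilon_\mu\epsilon_\zeta^{1-1/\kappa},&\kappa>1.\end{cases}$$

Part (i) also determines the possible forms of robustness under joint overlap alone. Suppose that each radius either tends to zero or stays at a positive constant. Consistency, uniformly over fits and distributions, is then possible exactly when the radii vanish for one of the pairs
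$$\{\mu,\zeta\},\qquad\{\mu,\pi\},\qquad\{e,\pi\}.$$
The estimator $\hat\theta$ is consistent in all three cases. Accurate outcome regressions alone do not suffice.

### 3.4 Connections to existing works

In a remark following the proof of their theorem 1, Su et al. observe that the error in $\hat\zeta$ drops out if the fitted CATEs agree and the study weights are constant. This is the case $\Delta=0$ of theorem 1(a). The terms $\epsilon_\mu\epsilon_e$ and $\epsilon_\mu\epsilon_\pi$ are analogues of the product in Jin and Syrgkanis (2024). The terms $J(\hat\eta)$ and $J_\omega$, and the estimator that attains them, are the contribution of this section.

Combining source-specific predictors with weights based on the source densities goes back to Mansour et al. (2008). Weighted medians of regression fits appear in boosting (Freund and Schapire, 1997). Our lower bounds hide a variable in a fine partition of the covariate space, following Robins and Ritov (1997) and Robins et al. (2009). Here the hidden variable determines which study's fit is correct. The passage to a fixed distribution in the next section follows an idea of Ritov and Bickel (1990).

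## 4 Fixed distributions and known outcome regressions

Minimax bounds allow the least favourable distribution to change with $n$, whereas assumption 2 fixes it. The obstruction remains.

**Theorem 3 (Fixed distribution).** *Let $m=2$, and let $T_n$ be any sequence of estimators based on the sample and the fits.*

*(a) Let $\omega$ be a positive profile with $\omega(0+)=0$. There are a distribution and fits for which assumption 2 and the profile hold, but $T_n-\theta\ne O_P(n^{-1/2})$.*

*(b) Let $\gamma_n$ be any positive sequence tending to zero. There are a distribution and fits satisfying assumption 2, with $r_\mu=o(n^{-1/2})$, such that $T_n-\theta\ne O_P(\gamma_n)$.*

*In both parts, treatment is randomized with known probability $1/2$, and both membership probabilities are positive everywhere.*

Conversely, if $\omega(0+)>0$, then $\hat\theta$ is root-$n$ consistent under assumption 2, by theorem 2 and corollary 1(ii). Hence assumption 2 and a profile guarantee root-$n$ estimation if and only if $\omega(0+)>0$.

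The difficulty also arises in a model that involves no fits.

**Proposition 2 (Known outcome regressions).** *Let $m=2$, $p\ge2$ and $\alpha=e=1/2$, and let $X$ be uniform on $[0,1]^p$ given $G=0$. Let $Y$ be binary, with known mean $3/4$ in the treated arm of study 1 and $1/2$ in the other three arms. Suppose that a source subject belongs to study 1 exactly when $X_p\le\psi(X_1,\dots,X_{p-1})$. The function $\psi$ and the target covariate density $q$ are unknown and $1$-Lipschitz, with $1/2\le q\le3/2$. The minimax root mean squared error for $\theta$ is at least $c_pn^{-4/(p+3)}$, where $c_p>0$ depends only on $p$.*

For $p\ge6$, uniform root-$n$ estimation is therefore impossible in this model, although the outcome distribution in every arm of every study is known.

## 5 Efficient estimation

Let $w(x,d)=1/\mathrm{var}(U\mid X=x,D=d,G=0)$ and $h(x,d)=w(x,d)/\sum_{d'}\zeta(d'\mid x)w(x,d')$. When $U$ and $w$ are bounded, the efficient influence function of $\theta$ is (Su et al., 2024, lemma 2)
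$$\varphi(O)=\frac1\alpha\Big[(1-G)\frac{\pi(X)}{1-\pi(X)}h(X,D)U+G\{\delta(X)-\theta\}\Big].$$

We apply variance weights only among the studies whose fits lie near the median. Given a fit $\hat w$ and a threshold $\tau>0$, put $\mathcal D(x)=\{d:|\hat\delta_d(x)-\hat\delta(x)|\le\tau\}$. Set $\hat h(x,d)=1$ for $d\notin\mathcal D(x)$, and otherwise
$$\hat h(x,d)=\hat w(x,d)\,\frac{\sum_{d'\in\mathcal D(x)}\hat\zeta(d'\mid x)}{\sum_{d'\in\mathcal D(x)}\hat\zeta(d'\mid x)\hat w(x,d')}.$$
The median is attained by a study with positive $\hat\zeta$, so this is well defined for positive $\hat w$. Let $\hat\theta_\tau=\mathbb P_n\ell_\tau/\mathbb P_nG$, where
$$\ell_\tau(O)=G\hat\delta(X)+(1-G)\hat\rho(X)\hat h(X,D)\{\hat Z-\hat\delta(X)\}.$$

**Theorem 4 (Efficiency).** *Let a fixed $P$ belong to $\mathcal P(\hat\eta,\epsilon)$ along a sequence of fits and positive radii $\epsilon\to0$. Suppose that $\hat w$ is uniformly bounded away from zero and infinity, and that $E\{(1-G)(\hat w-w)^2(X,D)\}\to0$. Let $J$ denote $J(\hat\eta)$, or $J_\omega$ if a profile $\omega$ holds. If*
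$$\epsilon_\mu(\epsilon_e+\epsilon_\zeta+\epsilon_\pi)+J=o(n^{-1/2}),\tag{1}$$
*then $\hat\theta_\tau-\theta=\mathbb P_n\varphi+o_P(n^{-1/2})$ for any thresholds with $\epsilon_\mu/\tau\to0$ and $\tau\epsilon_\zeta^2=o(n^{-1/2})$. The choice $\tau=\epsilon_\mu/\epsilon_\zeta$ always qualifies.*

Assumption 2(i) is not needed. If all four radii are $o(n^{-1/4})$, then (1) holds and we may take $\tau=2$, which excludes no study. This covers the example of proposition 1. Under the condition of theorem 1(b), uniform root-$n$ estimation is impossible when $n^{1/2}J(\hat\eta)\to\infty$.

## 6 Discussion

Joint overlap identifies the TATE, but with study-specific regressions it makes the location of each study population part of the estimation problem. Theorem 1 suggests a diagnostic: evaluate every fitted CATE at the observed covariates and examine the upper tail of their range. Validation within studies need not reveal this disagreement.

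Our rates are sharp up to constants and assume bounded outcomes. We have not settled efficiency at the boundary $J\asymp n^{-1/2}$, and we have not shown that the product $\epsilon_\mu\epsilon_\zeta$ in (1) is necessary for efficiency. The exponent in proposition 2 is only a lower bound.

# Supplementary material

## S1 Proofs

### S1.1 Proof of proposition 1

Let $X$ be uniform on $(0,1)$, $\pi=e=1/2$ and $\zeta(2\mid x)=\exp(-1/x)$. Let $Y$ be an independent Bernoulli variable with mean $1/2$, so that $\theta=0$. For large $n$, put $b_n=1/(2\log n)$ and $\lambda_n=n^{-1/2}\log^2n$. Take
$$\hat\zeta(2\mid x)=\zeta(2\mid x)+\lambda_n,\qquad\hat\mu(1,x,2)=\tfrac12+\tfrac12I(x\le b_n),$$
with $\hat\zeta(1\mid x)=1-\hat\zeta(2\mid x)$ and all other fits exact. Since $\zeta(2\mid x)\le n^{-2}$ for $x\le b_n$, we have $r_\mu\le n^{-1}$. Also $r_\zeta=\lambda_n$, so assumption 2 holds.

With probability at least $1-1/n$, no subject of study 2 has $X\le b_n$. The source term of $\tilde\theta$ then equals $\mathbb P_n\{(1-G)U\}/\mathbb P_nG=O_P(n^{-1/2})$. The target term is at least
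$$\frac{\lambda_n}2\,\frac{\mathbb P_n\{GI(X\le b_n)\}}{\mathbb P_nG}=\frac{\log n}{4n^{1/2}}\{1+o_P(1)\}.\qquad\square$$

### S1.2 Upper bounds in theorems 1 and 2

Fix $P\in\mathcal P(\hat\eta,\epsilon)$. Define $s^2(x)=\sum_d\zeta(d\mid x)\{\hat\delta_d(x)-\delta(x)\}^2$ and $\mathcal B=\{x:v(x)>1/4\}$. Assumption 1 and Markov's inequality give
$$\int s^2\,\mathrm dF\le4\epsilon_\mu^2/c,\qquad F(\mathcal B)\le16\epsilon_\zeta^2.\tag{S1}$$

**Lemma S1 (Weighted median).** *Outside $\mathcal B$, $|\hat\delta-\delta|\le2s$. Everywhere, $\underline\zeta(\hat\delta-\delta)^2\le s^2$ and $|\hat\delta-\delta|\le\Delta+s$.*

*Proof.* Fix $x$. Take the set $\{d:\hat\delta_d\ge\hat\delta\}$ if $\delta\le\hat\delta$, and the set $\{d:\hat\delta_d\le\hat\delta\}$ otherwise. Every member satisfies $|\hat\delta_d-\delta|\ge|\hat\delta-\delta|$. The set has $\hat\zeta$-probability at least $1/2$, so its $\zeta$-probability is at least $\max(1/2-v,\underline\zeta)$. This proves the first two claims. For the third, average $|\hat\delta-\delta|\le\Delta+|\hat\delta_d-\delta|$ with weights $\zeta(d\mid x)$. $\square$

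Direct calculation gives $E(\hat Z\mid X,D,G=0)=\delta(X)+\beta(X,D)$, where
$$\beta(x,d)=\sum_a(2a-1)\frac{(e-\hat e)(a\mid x,d)}{\hat e(a\mid x,d)}(\mu-\hat\mu)(a,x,d).$$
By the Cauchy–Schwarz inequality, $E\{(1-G)|\beta|\}\le2\epsilon_\mu\epsilon_e/c$. Since $\alpha\theta=\int\pi\delta\,\mathrm dF$,
$$E(\ell-G\theta)=\int\frac{\pi-\hat\pi}{1-\hat\pi}(\hat\delta-\delta)\,\mathrm dF+E\{(1-G)\hat\rho\beta\}.\tag{S2}$$
By lemma S1 and (S1), the part of the integral outside $\mathcal B$ is $O(\epsilon_\mu\epsilon_\pi)$.

As $F$ is atomless, $\mathcal B$ is a union of 16 disjoint sets of probability at most $\epsilon_\zeta^2$. Let $B$ be one of them, and put $g=|\hat\pi-\pi|I_B$. This function is feasible in the definition of $J(\hat\eta)$, so
$$\int g|\hat\delta-\delta|\,\mathrm dF\le\int g(\Delta+s)\,\mathrm dF\le J(\hat\eta)+2c^{-1/2}\epsilon_\mu\epsilon_\pi.$$

Suppose now that a profile $\omega$ holds, and put $f=c^{1/2}|\hat\delta-\delta|I_B/2$. Then $0\le f\le1$ and $\int\underline\zeta f^2\,\mathrm dF\le\epsilon_\mu^2$. Let $f^*$ and $g^*$ be the decreasing rearrangements of $f$ and $g$ on $(0,1)$, and let $\underline\zeta_*$ be the quantile function of $\underline\zeta(X)$. The Hardy–Littlewood rearrangement inequalities give
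$$\int fg\,\mathrm dF\le\int_0^1f^*g^*,\qquad\int_0^1\omega(f^*)^2\le\int_0^1\underline\zeta_*(f^*)^2\le\int\underline\zeta f^2\,\mathrm dF.$$
Both $f^*$ and $g^*$ vanish beyond $\epsilon_\zeta^2$, and $\int(g^*)^2\le\epsilon_\pi^2$. Hence $\int g|\hat\delta-\delta|\,\mathrm dF\le2c^{-1/2}J_\omega$.

For either choice of $J$, we conclude from (S2) that
$$|E(\ell-G\theta)|\lesssim\epsilon_\mu(\epsilon_e+\epsilon_\pi)+J.\tag{S3}$$
Finally, $|\ell|\lesssim1$ and
$$|\hat\theta-\theta|\le2\alpha^{-1}|\mathbb P_n(\ell-G\theta)|+2I(\mathbb P_nG<\alpha/2).$$
The average has variance $O(1/n)$, and the last event has probability $O(1/n)$ by Chebyshev's inequality. Both upper bounds follow. $\square$

### S1.3 A hidden covariate

Consider a distribution $\bar P$ of $(L,O)$ with $L\in\{-1,1\}$ and $X\sim F$. Define its nuisance parameters, errors and TATE by treating $(X,L)$ as the covariate. The fits remain functions of $X$ and do not depend on $L$. Call $\bar P$ *admissible* if it satisfies assumption 1 with $\alpha>c$ and its errors are at most $\lambda\epsilon$ for some $\lambda<1$.

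**Lemma S2 (Hidden covariate).** *If two admissible distributions $\bar P_+$ and $\bar P_-$ have the same marginal distribution of $O$, then*
$$R_n\{\mathcal P(\hat\eta,\epsilon)\}\ge|\theta(\bar P_+)-\theta(\bar P_-)|/2.$$
*The same holds for $\mathcal P_\omega(\hat\eta,\epsilon)$ if, under both distributions, $\underline\zeta$ does not depend on $L$ and the profile holds.*

*Proof.* Let $\bar P$ be either distribution. Partition the covariate space into $M$ cells of probability $1/M$, and draw independent uniform variables $W_1,\dots,W_M$. For $x$ in cell $j$, put $L_W(x)=1$ if $W_j\le\bar P(L=1\mid X=x)$, and $L_W(x)=-1$ otherwise. Let $P_W$ draw $X$ from $F$ and the rest of $O$ from $\bar P\{\cdot\mid X,L=L_W(X)\}$.

The pointwise conditions of assumption 1 carry over to $P_W$, as does the profile in the second claim. The squared errors, $\alpha$ and $\alpha\theta$ under $P_W$ each have the form $\int\phi\{x,L_W(x)\}\,\mathrm dF(x)$ with $\phi$ bounded. The mean of such an integral is the corresponding quantity under $\bar P$, and its variance is $O(1/M)$. If a radius is zero, the corresponding error is zero almost surely. Thus, as $M\to\infty$, $P_W$ belongs to the class with probability tending to one, and $\theta(P_W)\to\theta(\bar P)$ in probability.

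The covariates $X_1,\dots,X_n$ lie in distinct cells with probability at least $1-n^2/M$. Given such covariates, the variables $L_W(X_i)$ are independent with distributions $\bar P(L\in\cdot\mid X_i)$. The mixture of $P_W^n$ therefore converges in total variation to the distribution of $n$ independent copies of $O$ under $\bar P$.

We may assume that $|T|\le1$. Letting $M\to\infty$ shows that the maximal mean squared error of $T$ is at least $E\{T-\theta(\bar P_t)\}^2$ for both signs $t$. The two expectations are taken under the same distribution, and their average is at least $\{\theta(\bar P_+)-\theta(\bar P_-)\}^2/4$. $\square$

We use the following *tilting construction* three times. Take a score $\pi_0(x)\in[2c,1-2c]$ and a function $u(x)\in[-1/2,1/2]$. Take also two conditional distributions $K_+$ and $K_-$ of $(D,A,Y)$ given $X$, which satisfy assumption 1(ii) and (iii) with CATEs $\delta_+$ and $\delta_-$. For $t=\pm1$, define $\bar P_t$ as follows.

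- Draw $X\sim F$, and draw $G$ with conditional mean $\pi_0(X)$.
- If $G=0$, draw $L$ uniformly and $(D,A,Y)$ from $K_L$.
- If $G=1$, draw $L$ with conditional mean $tu(X)$.

The distribution of $O$ does not depend on $t$, and $\alpha\ge2c$. By Bayes' rule,
$$\pi(x,l)=\frac{\pi_0(x)\{1+tlu(x)\}}{1+tl\pi_0(x)u(x)}.$$
It follows that $\pi(x,l)\le1-c$ and $|\pi(x,l)-\pi_0(x)|\le|u(x)|$. Moreover,
$$\theta(\bar P_+)-\theta(\bar P_-)=\frac1\alpha\int\pi_0u(\delta_+-\delta_-)\,\mathrm dF.\tag{S4}$$

### S1.4 Lower bound in theorem 1

Let $P_0$ be the distribution in the statement, and give its nuisance parameters the subscript 0. It suffices to prove each of the four terms as a separate lower bound.

*The term $J(\hat\eta)$.* Take a feasible $g$ and put $B=\{g>0\}$. Let $d(x)$ be the first index that maximizes $|\hat\delta_d(x)-\delta_0(x)|$. The maximum is at least $\Delta(x)/2$.

Let $K_-$ be the source conditional distribution under $P_0$, and let $K_+=K_-$ outside $B$. On $B$, let $K_+$ set $D=d(x)$, draw $A$ from $\hat e$, and draw a binary $Y$ with mean $\hat\mu$. Apply the tilting construction with $u=g\,\mathrm{sign}(\delta_+-\delta_-)/4$.

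The errors in $\mu$ and $e$ are no larger than under $P_0$, because the fits are exact for $K_+$ on $B$. The error in $\pi$ is at most $3\epsilon_\pi/4$. Since $\bar P_t(L=1\mid X)\le5/8$, the squared error in $\zeta$ is at most $\epsilon_\zeta^2/4+5\epsilon_\zeta^2/8$. Both distributions are thus admissible. By (S4), their TATEs differ by at least $(c/4)\int\Delta g\,\mathrm dF$. Apply lemma S2 and take the supremum over $g$.

*The term $\epsilon_\mu\epsilon_\pi$.* Obtain $K_l$ from $P_0$ by adding $lc\epsilon_\mu$ to the treated mean in every study, and take $u=\epsilon_\pi/4$. The errors in $\mu$ and $\pi$ are at most $3/4$ of their radii, and the other errors are unchanged. The difference (S4) equals $c\epsilon_\mu\epsilon_\pi/2$.

*The term $\epsilon_\mu\epsilon_e$.* Draw $(X,G,D)$ from $P_0$ and draw $L$ uniformly and independently. Write $e_0=e_0(1\mid x,d)$ and $z=\epsilon_e/2$. Under $\bar P_t$, let the outcome be binary and set
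$$e(1\mid x,l,d)=e_0+lze_0(1-e_0),\qquad\mu(a,x,l,d)=\mu_0(a,x,d)+tc\epsilon_\mu\{l-z(a-e_0)\}.$$
Both treatment probabilities are at least $c$. The changes in $e$ and $\mu$ are at most $\epsilon_e/8$ and $3c\epsilon_\mu/2$, and the CATE is $\delta_0-tc\epsilon_\mu z$ in every study. Thus $\bar P_t$ is admissible. Since $E(L\mid A,X,D,G=0)=z(A-e_0)$, the distribution of $O$ is $P_0$ for both signs. The TATEs differ by $c\epsilon_\mu\epsilon_e$, and lemma S2 applies.

*The sampling term.* Obtain $P_1$ from $P_0$ by adding $c(n^{-1/2}\wedge\epsilon_\mu)$ to every treated mean. Then $P_1$ belongs to the class, and $\theta$ increases by the same amount. The Kullback–Leibler divergence of $P_1^n$ from $P_0^n$ is at most $c^2/\{2c(1-2c)\}\le c$. Pinsker's inequality and Le Cam's two-point method give the bound. $\square$

### S1.5 Lower bound in theorem 2

Since $F$ is atomless, some function of $X$ is uniform on $(0,1)$. All our constructions depend on $X$ through that function, so we take $X$ itself to be uniform.

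First let $P_0$ have a binary outcome, $\pi_0=e_0=\mu_0=1/2$, and study populations that partition $(0,1)$. Take exact fits, so that $\underline\zeta=1$. The last three constructions of §S1.4 leave $\zeta$ unchanged and therefore respect every profile. They give all the terms except $J_\omega$.

Now take $f$ and $g$ feasible for $J_\omega$ and zero outside $H=(0,\epsilon_\zeta^2)$. Keep the distribution and the fits unchanged outside $H$. On $H$, change the fits to
$$\hat\zeta(1\mid x)=\hat\zeta(2\mid x)=\tfrac12,\qquad\hat\mu(1,x,1)=\tfrac12+\tfrac14f(x),\qquad\hat\mu(1,x,2)=\tfrac12-\tfrac14f(x).$$
On $H$, let $K_l$ have $e=1/2$ and binary outcomes with means $1/2+alf(x)/4$. Let $K_+$ assign probabilities $1-\omega(x)$ and $\omega(x)$ to studies 1 and 2, and let $K_-$ reverse them. In both cases, the study with the wrong fit has probability $\omega(x)$.

Apply the tilting construction with $\pi_0=1/2$ and $u=g/2$. Then
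$$r_e=0,\qquad r_\mu^2\le\tfrac14\int\omega f^2\le\epsilon_\mu^2/4,\qquad r_\zeta\le\epsilon_\zeta/2,\qquad r_\pi\le\epsilon_\pi/2.$$
For either value of $L$, we have $\underline\zeta(x)=\omega(x)$ on $H$ and $\underline\zeta(x)=1$ elsewhere, so the profile holds. By (S4) and lemma S2, the risk is at least $\int fg/8$. Take the supremum over $f$ and $g$. $\square$

### S1.6 Proof of corollary 1

In (i), the upper bound follows from $f,g\le1$ and the Cauchy–Schwarz inequality. For $\epsilon_\zeta>0$, it is attained by $f=1$ and $g=1\wedge(\epsilon_\pi/\epsilon_\zeta)$ on $(0,\epsilon_\zeta^2)$. Part (ii) also follows from the Cauchy–Schwarz inequality.

In (iii), the indicator of $(0,\epsilon_\zeta^2)$ is a feasible, and hence optimal, choice of $g$. Put $b_*=\epsilon_\mu^{2\kappa/(1+\kappa)}$. The indicator of $(0,b_*)$ is a feasible $f$, which settles the case $\epsilon_\zeta^2\le b_*$.

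Otherwise, put $S=\int_{b_*}^{\epsilon_\zeta^2}\omega^{-1}$. The Cauchy–Schwarz inequality gives $b_*\le J_\omega\le b_*+\epsilon_\mu S^{1/2}$. If $\epsilon_\mu\le S^{1/2}\omega(b_*)$, the function $f=\epsilon_\mu S^{-1/2}\omega^{-1}$ on $(b_*,\epsilon_\zeta^2)$ is feasible and has integral $\epsilon_\mu S^{1/2}$. If not, then $\epsilon_\mu S^{1/2}\le\epsilon_\mu^2/\omega(b_*)=2b_*$. Hence $J_\omega\asymp b_*+\epsilon_\mu S^{1/2}$, and evaluating $S$ gives the three cases. $\square$

### S1.7 Proof of theorem 3

Take a nonincreasing sequence $\omega_k\in(0,1/2]$ and increasing integers $n_k$, to be chosen below, with $n_0=0$. For $k\ge1$, divide $H_k=(2^{-k},2^{1-k}]$ into $kn_k^2$ equal intervals. Give each interval an independent uniform sign. Let $\sigma(x)$ equal that sign on the left half of the interval and its negative on the right half. Draw further independent uniform signs $t_k$.

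*The distribution.* Given all the signs, let $\alpha=e=1/2$. The source covariates are uniform on $(0,1]$, and the target density is $1+t_k\sigma(x)/2$ on $H_k$. On $H_k$, let $\zeta(1\mid x)$ equal $1-\omega_k$ if $\sigma(x)=1$, and $\omega_k$ otherwise. Outcomes are binary with mean $1/2+a\sigma(x)/4$. Assumption 1 holds, $F(H_k)=2^{-k}$, and
$$\theta=\frac18\sum_kt_k2^{-k}.$$

*The fits.* For $n_{k-1}<n\le n_k$, let $\hat e$ and the fitted control means be exact everywhere, and let the other fits be exact for $x>2^{1-k}$. For $x\le2^{1-k}$, take $\hat\pi=\hat\zeta(1\mid x)=1/2$, $\hat\mu(1,x,1)=3/4$ and $\hat\mu(1,x,2)=1/4$. Then
$$r_e=0,\qquad r_\zeta^2,\ r_\pi^2\le2^{1-k},\qquad r_\mu^2\le\omega_k2^{1-k}.\tag{S5}$$
Thus assumption 2(i) and (ii) hold. These fits depend only on the finitely many signs attached to $H_1,\dots,H_{k-1}$.

*The lower bound.* Take $n=n_k$ and condition on all signs not attached to $H_k$. This fixes the fits. The joint distribution of the $G_i$ and of the intervals containing the $X_i$ does not depend on any sign. With probability at least $1-1/k$, no interval of $H_k$ contains two observations.

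On this event, average over the interval signs of $H_k$. The observations remain conditionally independent. A target covariate in $H_k$ becomes uniform on its interval, and the distribution of a source observation does not involve $t_k$. The sample distributions under $t_k=1$ and $t_k=-1$ are therefore within $1/k$ in total variation. The two TATEs differ by $2^{-k}/4$. Consequently
$$p_k=P(|T_{n_k}-\theta|\ge2^{-k}/8)$$
has mean at least $(1-1/k)/2$ over the signs. The reverse Fatou lemma gives $E(\limsup_kp_k)\ge1/2$. Fix a realization of the signs with $\limsup_kp_k\ge1/2$.

For (a), take $\omega_k=\omega(2^{1-k})$ and $n_k=\lceil4^k\omega_k^{-1/2}\rceil$. The profile holds because $\underline\zeta=\omega_j\ge\omega(x)$ on $H_j$ and $F(H_j)=2^{-j}$. By (S5), $n^{1/2}r_\mu(r_\zeta+r_\pi)\lesssim\omega_k^{1/4}\to0$. On the other hand, $n_k^{1/2}2^{-k}\ge\omega_k^{-1/4}\to\infty$.

For (b), choose $n_k\ge2$ with $2^k\gamma_{n_k}\to0$, and put $\omega_k=1/n_k$. By (S5), $nr_\mu^2\le2^{1-k}\to0$, whereas $2^{-k}/\gamma_{n_k}\to\infty$. $\square$

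### S1.8 Proof of proposition 2

Tile the slab $|x_p-1/2|\le1/(2N)$ by $N^{p-1}$ cubes of side $1/N$, with local coordinates $(z,y)\in[-1/2,1/2]^{p-1}\times[-1/2,1/2]$. Let $\phi(z)$ be a nonzero Lipschitz function that has integral zero and vanishes on the boundary. Let $\chi(y)\in[0,1]$ be Lipschitz, equal to one on $[-1/4,1/4]$ and zero at $\pm1/2$.

For independent uniform signs $\sigma_j$ and $t=\pm1$, set in cube $j$
$$\psi=\tfrac12+N^{-1}\sigma_j\phi(z),\qquad q=1+tN^{-1}\sigma_j\phi(z)\chi(y),$$
and let $q=1$ outside the slab. After multiplying $\phi$ by a small constant, we have $|\phi|\le1/4$, and $\psi$ and $q$ belong to the model for every $N$. Integrating first in $y$ gives
$$4\theta=\int I(x_p\le\psi)\,q=\tfrac12+tN^{-2}\int\phi^2.$$

Call a cube occupied if it contains a source covariate. The expected number of occupied cubes is at most $n/N$. Condition on all $G_i$, all source observations, the signs $\sigma_j$ of occupied cubes, and the products $t\sigma_j$ of unoccupied cubes. The distribution of these variables does not depend on $t$.

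Given them, the target covariates are independent. Their densities under the two values of $t$ are at least $1/2$, agree outside occupied cubes, and differ by at most $1/N$. Each occupied cube contributes at most $2N^{-p-2}$ to the chi-squared divergence for one observation. The Kullback–Leibler divergence between the two sample mixtures is therefore at most $2n^2N^{-p-3}$. With $N=\lceil(2n)^{2/(p+3)}\rceil$, it is at most $1/2$. Le Cam's method gives a lower bound of order $N^{-2}$. $\square$

### S1.9 Proof of theorem 4

Constants may now depend on the bounds for $\hat w$. By construction, $\hat h$ is bounded and $\sum_d\hat\zeta(d\mid x)\{\hat h(x,d)-1\}=0$. Put $k(x)=\sum_d\zeta(d\mid x)\{\hat h(x,d)-1\}$, so that $|k|\lesssim v$. We have
$$E(\ell_\tau-\ell)=\int(1-\pi)\hat\rho\,k\,(\delta-\hat\delta)\,\mathrm dF+E\{(1-G)\hat\rho(\hat h-1)\beta\}.$$
The last term is $O(\epsilon_\mu\epsilon_e)$. Outside $\mathcal B$, lemma S1 gives $|k(\delta-\hat\delta)|\lesssim vs$. On $\mathcal B$, we use that only studies in $\mathcal D(x)$ contribute to $k$:
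$$|k(\delta-\hat\delta)|\lesssim\sum_{d\in\mathcal D(x)}\zeta(d\mid x)(\tau+|\hat\delta_d-\delta|)\le\tau+s.$$
By (S1), the integral is $O(\epsilon_\mu\epsilon_\zeta+\tau\epsilon_\zeta^2)$. Together with (S3) and (1), this shows that $E(\ell_\tau-G\theta)=o(n^{-1/2})$.

Next, lemma S1 and (S1) imply that $\hat\delta(X)\to\delta(X)$ in probability and that
$$\mathrm{pr}\{G=0,\ D\notin\mathcal D(X)\}\lesssim\epsilon_\zeta^2+\epsilon_\mu^2/\tau^2\to0.$$
Since $v(X)\to0$ in probability and $\hat w$ is bounded and consistent, it follows that
$$\sum_{d\in\mathcal D(X)}\hat\zeta(d\mid X)\to1,\qquad\sum_{d\in\mathcal D(X)}\hat\zeta(d\mid X)\hat w(X,d)\to\sum_d\zeta(d\mid X)w(X,d)$$
in probability. The second limit is bounded away from zero. Hence, on $\{G=0\}$, both $\hat h(X,D)\to h(X,D)$ and $\hat Z-\hat\delta(X)\to U$ in probability. Also $\hat\rho\to\pi/(1-\pi)$ in probability. All these quantities are uniformly bounded, so $\ell_\tau-G\theta\to\alpha\varphi$ in $L_2(P)$.

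Chebyshev's inequality now gives
$$\mathbb P_n(\ell_\tau-G\theta)=\alpha\mathbb P_n\varphi+o_P(n^{-1/2}).$$
Dividing by $\mathbb P_nG=\alpha+o_P(1)$ completes the proof. $\square$
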